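\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wid}{\mathsf{W}}
\DeclareMathOperator{\mesh}{mesh}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Interval Markov Chain Abstractions with Degenerate Noise:\\ When Every Partition Refinement Fails, and How Memory Helps}
\author{Claude}
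\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An \emph{interval Markov chain} (IMC) abstraction of a stochastic system can be tightened by refining its partition or by remembering past cells. We show that the two are not interchangeable when there are fewer noise inputs than states. We consider real-analytic systems started in an ergodic invariant law with positive density, and abstractions that use one finite partition at all times. Call a system \emph{causally controllable} if every infinitesimal state error can be cancelled in finitely many steps by correcting the noise without knowing its future. For such systems we construct anisotropic partitions on which the memoryless expected-cost bounds converge. We prove the converse when no smooth function of the next state is locally determined by the current state. In that case, without causal controllability, the bounds for any bounded nonconstant analytic cost over two or more stages stay a fixed distance apart on \emph{every} sufficiently fine partition, whatever the shape of its cells. Memory overcomes this obstruction. For every system considered, there are arbitrarily fine partitions on which memory length $\ell$ leaves a mean transition probability of at most $1/(\ell+2)+o(1)$ undetermined. The bound improves to factorial decay if a multi-step density is continuous and locally dominated. As an example, a noisy unicycle on a torus has convergent memoryless abstractions if it takes Euler steps, and has none if it moves along circular arcs. The results concern convergence and give no bounds on the number of cells.
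\end{abstract}

\section{Introduction}

Formal guarantees for stochastic systems are often computed on a finite abstraction. The state space is divided into cells, and the probability of moving from one cell to another is enclosed in an interval. Robust dynamic programming on the resulting \emph{interval Markov chain} (IMC) then brackets the quantity of interest~\cite{Givan}. The method is useful only if the bracket can be made narrow.

The usual way to narrow it is \emph{partition refinement}, which is known to converge when the transition density is Lipschitz~\cite{Abate,Soudjani}. A more recent way is \emph{memory}. Banse et al.~\cite{Banse} studied Markov chain abstractions that record past cells, and van Zutphen et al.~\cite{Zutphen} introduced their sound interval-valued version. The latter authors bound the width of the bracket under both operations, assuming a positive and cellwise Lipschitz density. They ask which properties of a system decide between the two, and how the cells should be chosen once memory is present.

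Many models have no transition density. A wheeled robot, for instance, has three states and two noisy inputs, so its next state lies on a surface. For such \emph{degenerate} noise, even the convergence of refinement is in question. The closest work on this point is by Gracia and Lahijanian~\cite{Gracia}. For systems with a bounded density, they prove that set-valued abstractions converge. They also give a system whose interval abstractions, computed from reachable sets on uniform partitions, remain trivial. Such an example leaves open whether exact intervals or better cells would succeed.

We show that there are natural systems for which no choice of cells succeeds, even with exact intervals, and that memory overcomes the obstruction. All results are for stationary ergodic analytic systems (Assumption~\ref{ass:system}) and time-invariant partitions. Our contributions are as follows.
\begin{enumerate}
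\item We give a rank condition, \emph{causal controllability}, under which memoryless IMCs converge on suitable anisotropic partitions. For systems without a predictable function (Definition~\ref{def:predictable}), we prove that the condition is also necessary, even if arbitrary measurable cells are allowed (Theorem~\ref{thm:refinement}).
\item We show that memory needs no such condition. On suitable multiscale partitions, the limiting width for a fixed horizon and cost range is $O(1/\ell)$, with a constant independent of the system. It decays factorially in $\ell$ under a multi-step smoothing assumption (Theorem~\ref{thm:memory}).
\item We classify a one-parameter family of unicycle models. Refinement can converge for exactly two parameter values, and uniform grids fail for all of them (Proposition~\ref{prop:unicycle}).
\end{enumerate}

\section{Concrete system and convergence problem}

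This section fixes the class of systems, recalls the abstractions of~\cite{Zutphen}, and states the problem.

\subsection{Preliminaries}

Let $\mathbb{T}:=\mathbb{R}/2\pi\mathbb{Z}$. The state space $\X$ is a connected open subset of $\mathbb{T}^{n_0}\times\mathbb{R}^{n-n_0}$ with the flat metric. The noise space $\W$ is a connected open subset of $\mathbb{R}^d$. We consider
\begin{equation}\label{eq:system}
x_{k+1}=f(x_k,w_k).
\end{equation}
We write $\tau(\,\cdot\,|x)$ for the law of $f(x,w_0)$, and $Tg(x):=\int g\,\mathrm{d}\tau(\,\cdot\,|x)$.

\begin{assum}[Standing assumption]\label{ass:system}
The map $f:\X\times\W\to\X$ is real analytic. The $w_k$ are independent, with a common density that is continuous and positive on $\W$. The process is stationary, and its marginal law $\mu$ has an almost everywhere positive density. It is ergodic: every $g\in L^2(\mu)$ with $Tg=g$ is constant.
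\end{assum}

Nothing is assumed about the rank of $\partial_wf$. A \emph{partition} $\R$ is a finite Borel partition of $\X$, and $r(x)$ is the cell containing $x$. A sequence of partitions is \emph{refining} if
\[
\mesh(\R):=\sum_{r\in\R}\mu(r)\min\{1,\operatorname{diam}r\}
\]
tends to zero along it. The partitions need not be nested, and their cells need not be convex or connected. Throughout, $\Y$ is an arbitrary given partition whose cells have null boundaries, such as the regions in a specification.

For $\xi\in\X$, let $p_\xi(r_1\cdots r_k):=\Prob(x_1\in r_1,\dots,x_k\in r_k\,|\,x_0=\xi)$, with value $1$ for the empty word. Let $c:\X\to\mathbb{R}$ be a bounded stage cost, and put $C_c:=\sup c-\inf c$.

\begin{defn}[Memory-dependent IMC~\cite{Zutphen}]
The states are the words $m=(r_0,\dots,r_\ell)\in\R^{\ell+1}$. A point $\xi\in r_0$ is \emph{admissible} if $p_\xi(r_1\cdots r_\ell)>0$. The transition to $(r_1,\dots,r_\ell,r')$ has the interval $[\underline P(m,r'),\overline P(m,r')]$, whose endpoints are the infimum and supremum of
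\begin{equation}\label{eq:ratio}
p_\xi(r_1\cdots r_\ell r')\big/p_\xi(r_1\cdots r_\ell)
\end{equation}
over admissible $\xi$. The cost interval is obtained in the same way from $\E[c(x_\ell)\,|\,x_0=\xi,\ x_1\in r_1,\dots,x_\ell\in r_\ell]$. A word with no admissible point receives the intervals of the one-cell word $r_\ell$.
\end{defn}

The case $\ell=0$ is the classic, or \emph{memoryless}, IMC with the tightest intervals that contain $\tau(r'|x)$ for all $x\in r$. Conditioning on $x_j$ expresses~\eqref{eq:ratio} as an average of the corresponding ratios for the suffix $(r_j,\dots,r_\ell)$. Hence the intervals of a word with an admissible point lie inside those of each of its suffixes. The same holds for costs.

\subsection{The convergence problem}

We start the IMC with a full memory, drawn from the stationary law $\alpha$ of $\ell+1$ consecutive cells. Let $\underline V_k$ and $\overline V_k$ be the smallest and largest expected cost of stages $k,\dots,H-1$, over all time-varying Markov chains that respect the intervals. They satisfy the robust Bellman recursion~\cite{Givan}. The \emph{width} is
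\[
\wid_H(\R,\ell):=\sum_m\alpha(m)\bigl(\overline V_0(m)-\underline V_0(m)\bigr).
\]
This is the value-function width of~\cite{Zutphen} at a full-memory stage with $H$ stages remaining, averaged over the states.

Let $P(m,r')$ be the stationary probability of $r'$ given the word $m$. It lies in its interval, and $\alpha$ is invariant under $P$. The mean cost given $m$ also lies in its interval. The averaged bounds therefore enclose the true expected cost.

We say that \emph{refinement can converge} if some refining sequence has $\wid_H(\R_i,0)\to0$ for all $H$ and all bounded continuous $c$. The problem is to decide when this happens, and what memory achieves when it does not. Our positive results bound the \emph{mean slack}
\[
\sigma(\R,\ell):=\sum_m\alpha(m)s(m),\qquad s(m):=1-\sum_{r'}\underline P(m,r'),
\]
which is the transition probability that the lower bounds leave undetermined.

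\begin{lem}[Slack controls width]\label{lem:slack}
For every partition and memory length,
\[
\wid_H(\R,\ell)\le H\sum_{r\in\R}\mu(r)\Bigl(\sup_rc-\inf_rc\Bigr)+\tfrac12H(H-1)\,C_c\,\sigma(\R,\ell).
\]
If $c$ is continuous, the first term tends to zero along every refining sequence.
\end{lem}

All proofs are in Appendix~\ref{sec:proofs}.

\section{Convergence of partition refinement}

We first define the rank condition and then state the criterion.

\subsection{Causal controllability}

Set $D_0(x):=\{0\}$. Recursively, let $D_{j+1}(x)$ be the subspace of all $v\in\mathbb{R}^n$ such that
\begin{equation}\label{eq:flag}
\partial_xf(x,w)\,v\ \in\ D_j\bigl(f(x,w)\bigr)+\ran\partial_wf(x,w)
\end{equation}
for almost every $w$. Thus $D_j(x)$ consists of the first-order state errors that can be cancelled in $j$ steps by first-order corrections of the noise. Each correction may depend on the present and past noise, but not on the future noise.

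\begin{defn}[Causal controllability]
System~\eqref{eq:system} is \emph{causally controllable} if $D_n(x)=\mathbb{R}^n$ for almost every $x$.
\end{defn}

Up to a reversal of time, \eqref{eq:flag} is the recursion of projectable distributions with which Kolar, Diwold and Sch\"oberl test the flatness of discrete-time control systems~\cite{Kolar}. Here the noise takes the place of the input. A similar distinction between causal and anticipating corrections appears in the coupling of hypoelliptic diffusions~\cite{Banerjee}.

\begin{defn}[Predictable function]\label{def:predictable}
A \emph{predictable function} is a smooth, locally defined scalar function $\varphi$ with $\mathrm{d}\varphi\ne0$ such that $\varphi(f(x,w))$ does not depend on $w$ on some nonempty open subset of $\X\times\W$.
\end{defn}

Degenerate noise need not produce a predictable function. The surfaces $f(x,\W)$ may cross each other instead of lying in the level sets of one function.

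\subsection{The convergence criterion}

Our first main result is the following.

\begin{thm}[Convergence of memoryless abstractions]\label{thm:refinement}
Let Assumption~\ref{ass:system} hold.
\begin{enumerate}
\item[(i)] If the system is causally controllable, there is a refining sequence of partitions $\R_i$, each subdividing $\Y$, with $\sigma(\R_i,0)\to0$.
\item[(ii)] Suppose that the system has no predictable function and is not causally controllable. Then for every bounded nonconstant analytic cost there is $\varepsilon>0$ such that
\[
\wid_H(\R,0)\ge\varepsilon\qquad\text{for all }H\ge2\text{ and all partitions with }\mesh(\R)\le\varepsilon.
\]
\end{enumerate}
In particular, for systems without a predictable function, refinement can converge if and only if the system is causally controllable.
\end{thm}

The cells in (i) have side $\epsilon^j$ in the directions that $D_j$ adds to $D_{j-1}$. After a correction of the noise, moving across such a cell displaces the next state by only a small fraction of a cell.

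The idea behind (ii) is as follows. Consecutive states satisfy equations $F(x,x')=0$. Through them, the next cell gives a noisy measurement of the position of $x$ inside its own cell. The measurement noise is the position of $x'$ inside the next cell, and we show that it becomes independent of the signal as the mesh vanishes. The measurement is therefore informative unless the next cell is much larger than the current one, in the directions transverse to $D_n$. In a stationary ergodic system of this kind, that cannot happen at almost every step. So the transition intervals stay wide relative to the probabilities they enclose.

The same argument shows that the cells in (i) cannot in general be replaced by cubes.

\begin{prop}[Failure of uniform grids]\label{prop:grid}
Let Assumption~\ref{ass:system} hold with $\X=\mathbb{T}^n$. Suppose that there is no predictable function and that $\partial_wf$ has rank less than $n$ everywhere. Let $\R_N$ be the uniform grid with $N^n$ cells. Then $\liminf_{N\to\infty}\wid_H(\R_N,0)>0$ for every nonconstant analytic cost and every $H\ge2$.
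\end{prop}

\begin{rem}[Scope of the lower bound]
Part (ii) also applies to memoryless IMCs with wider intervals. It does not apply to the set-valued abstractions of~\cite{Gracia}, or to partitions that change with time. The hypothesis on predictable functions cannot simply be dropped. A noiseless irrational rotation of the circle has $D_j=\{0\}$ for all $j$. Yet uniform grids converge for it, because the possible successors of a cell are adjacent.
\end{rem}

\section{Convergence with memory}

With memory, it is no longer necessary that almost every cell be much smaller than the next. It suffices that one remembered cell be much smaller than those after it. Partitions with many widely separated scales make this likely.

We call the system \emph{$q$-step smoothing} if $x_q$ has a conditional density $t_q(x'|x)$ given $x_0=x$ that is continuous in $x$ and satisfies $\int\sup_{x\in C}t_q(x'|x)\,\mathrm{d}x'<\infty$ for every compact $C\subset\X$. Our second main result uses neither causal controllability nor any hypothesis on predictable functions.

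\begin{thm}[Convergence of memory-dependent abstractions]\label{thm:memory}
Let Assumption~\ref{ass:system} hold, and fix $\ell\ge0$.
\begin{enumerate}
\item[(i)] There is a refining sequence of partitions $\R_i$, each subdividing $\Y$, with
\[
\limsup_{i\to\infty}\sigma(\R_i,\ell)\le\frac1{\ell+2}.
\]
\item[(ii)] If the system is $q$-step smoothing for some $q\ge2$, there is such a sequence with
\[
\limsup_{i\to\infty}\sigma(\R_i,\ell)\le\frac{(q-1)^N}{(N+1)!},\qquad N:=\Bigl\lfloor\frac{\ell}{q-1}\Bigr\rfloor .
\]
\end{enumerate}
\end{thm}

Neither bound involves a mixing rate, a noise level or a Lipschitz constant. By Lemma~\ref{lem:slack}, for a bounded continuous cost, memory $O(H^2/\varepsilon)$ always suffices for width $\varepsilon C_c$ on a suitable partition. Under $q$-step smoothing with $q$ fixed, memory $O(\log(H/\varepsilon)/\log\log(H/\varepsilon))$ suffices.

The construction ranks small regions at random and subdivides each far more finely than all regions of lower rank. Selecting positions in a sequence through the extrema of a random ranking is a familiar device, used for example in document fingerprinting~\cite{Schleimer}.

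\section{Examples}

\subsection{Nondegenerate and linear systems}

If $\partial_wf$ has rank $n$ somewhere, then $D_1=\mathbb{R}^n$ almost everywhere, and refinement can converge. Next consider $x_{k+1}=Ax_k+Bw_k$ with standard Gaussian noise, $A$ Schur stable and $(A,B)$ controllable. Here $D_{j+1}=A^{-1}(D_j+\ran B)$, where $A^{-1}$ denotes the preimage. These are the null-controllable subspaces, so $D_n=\mathbb{R}^n$. Refinement can therefore converge even with a single noise input.

\subsection{Unicycle}

\begin{exmp}\label{ex:unicycle}
A robot has position $p\in\mathbb{T}^2$ and heading $\theta\in\mathbb{T}$. Put $e(\theta):=(\cos\theta,\sin\theta)$. For a parameter $a\in[0,1]$, let
\begin{equation}\label{eq:unicycle}
p_{k+1}=p_k+\nu_k\,e(\theta_k+a\omega_k),\qquad\theta_{k+1}=\theta_k+\omega_k .
\end{equation}
The step lengths $\nu_k$ and turns $\omega_k$ are independent Gaussians, with fixed means and positive variances.
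\end{exmp}

The value $a=0$ is the Euler model, which moves and then turns. The value $a=1$ turns and then moves. The value $a=\frac12$ describes motion along a circular arc with chord length $\nu_k$, as in the velocity motion model of robotics~\cite{Thrun}.

\begin{prop}[Classification of unicycle models]\label{prop:unicycle}
For every $a\in[0,1]$, system~\eqref{eq:unicycle} with the uniform initial law satisfies Assumption~\ref{ass:system}, has no predictable function, and is $11$-step smoothing. It is causally controllable if and only if $a\in\{0,1\}$.
\end{prop}

Uniform grids thus fail for every $a$. For the Euler model, refinement converges on needle-shaped cells, of length $\epsilon$ along the direction of travel and $\epsilon^2$ in the other two directions. For $0<a<1$, it converges on no refining sequence. With memory and suitable partitions, the limiting width decays at least factorially in $\ell$ for every $a$.

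\section{Conclusions and future work}

For stationary ergodic analytic systems without a predictable function, causal controllability decides whether memoryless IMC abstractions can converge. When it fails, memory achieves what no refinement can. The useful cells also differ in the two constructions. Without memory they are anisotropic and aligned with the dynamics. With memory they can be cubes of very different sizes.

Three questions remain open here. We do not know whether a fixed finite memory can reduce the limiting width to zero for Example~\ref{ex:unicycle} with $0<a<1$. We have no necessary condition for systems with predictable functions. Finally, our proofs give neither the constant in Theorem~\ref{thm:refinement}(ii) nor the number of cells in the constructions, which may be very large.

\appendix
\section{Technical results and proofs}\label{sec:proofs}

By invariance of $\mu$, preimages of null sets under $f$ are null. By Sard's theorem, $f$ is therefore a submersion almost everywhere. We repeatedly use that an analytic function on a connected manifold vanishes either identically or only on a null set. Measures written without a density are understood up to null sets.

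\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Put $U_k:=\overline V_k-\underline V_k$. Every feasible row at $m$ equals $\underline P(m,\cdot)$ plus a measure of mass $s(m)$. Writing $m'$ for the successor with last cell $r'$, the Bellman recursion gives
\[
U_k(m)\le\sup_{r_\ell}c-\inf_{r_\ell}c+\sum_{r'}\underline P(m,r')U_{k+1}(m')+s(m)(H-k-1)C_c .
\]
Use $\underline P\le P$, average over the invariant law $\alpha$, and sum over $k$. Along a refining sequence, $\operatorname{diam}r(x)\to0$ in probability. The last claim follows by bounded convergence.
\end{proof}

\subsection{The distributions $D_j$ and sufficiency}

\begin{lem}[Structure of the distributions]\label{lem:flag}
There are open sets $\X^\circ\subset\X$ and $\Z^\circ\subset\X\times\W$ of full measure such that the following hold for $0\le j\le n$.
\begin{enumerate}
\item[(a)] On $\X^\circ$, $D_j$ is an involutive analytic distribution of constant rank, $D_j\subset D_{j+1}$, and $D_n=D_{n+1}$.
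\item[(b)] If $x\in\X^\circ$ and $v\notin D_{j+1}(x)$, then~\eqref{eq:flag} fails for almost every $w$.
\item[(c)] On $\Z^\circ$, both $x$ and $f(x,w)$ lie in $\X^\circ$ and $f$ is a submersion. The right side of~\eqref{eq:flag} has constant dimension there, and~\eqref{eq:flag} holds for all $v\in D_{j+1}(x)$.
\end{enumerate}
\end{lem}

By (c), near each point of $\Z^\circ$, every smooth section $V$ of $D_{j+1}$ has a \emph{lift}. By this we mean a smooth vector field $(V(x),U(x,w))$ on $\X\times\W$ that $\mathrm{d}f$ maps into $D_j$.

\begin{proof}
Call a set \emph{generic} if it has the form $\{g\neq0\}$ with $g$ analytic and not identically zero. Generic sets are open and have full measure. Finite intersections and preimages under $f$ are again generic.

Suppose that $D_j=\ker\Omega_j$ on a generic set, where $\Omega_j$ is an analytic matrix function on $\X$ with constant rank on that set. This holds for $j=0$ with $\Omega_0=I$. The matrix $(\Omega_j\circ f)\partial_wf$ has constant rank on a generic set. By Cramer's rule, its range is generically the kernel of an analytic matrix $N$. On a generic set of pairs $(x,w)$, condition~\eqref{eq:flag} therefore reads
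\[
M(x,w)v=0,\qquad M:=N\,(\Omega_j\circ f)\,\partial_xf .
\]
For generic $x$, this set contains $(x,w)$ for almost every $w$. The analytic map $w\mapsto M(x,w)v$ vanishes identically or on a null set. This proves (b) and shows that $D_{j+1}(x)=\bigcap_w\ker M(x,w)$.

Stack finitely many matrices $M(\cdot,w_i)$ into a matrix $\Omega_{j+1}$ whose maximal rank is as large as possible. Wherever this rank is attained, adding another $M(\cdot,w)$ cannot shrink the kernel. Hence $D_{j+1}=\ker\Omega_{j+1}$ generically. This completes the induction, and intersecting the generic sets gives (c).

The inclusions $D_j\subset D_{j+1}$ follow by induction. If $D_j=D_{j+1}$ almost everywhere, then $D_{j+1}=D_{j+2}$ almost everywhere. The rank can increase at most $n$ times, so $D_n=D_{n+1}$.

Finally, if $D_j$ is involutive, so is its preimage under the submersion $f$. The bracket of two lifts is then a lift of the bracket. Thus brackets of sections of $D_{j+1}$ satisfy~\eqref{eq:flag} on $\Z^\circ$. They lie in $D_{j+1}$ almost everywhere, and by continuity throughout $\X^\circ$.
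\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refinement}(i)]
\emph{The partition.} By the Frobenius theorem for nested distributions, each point of $\X^\circ$ has a chart with coordinate blocks $y^1,\dots,y^n$ such that the blocks $1,\dots,j$ span $D_j$. Some blocks may be empty. Since $D_n=\mathbb{R}^n$, there are no other coordinates.

Fix $\eta>0$. Choose finitely many disjoint closed balls of total measure more than $1-\eta$, each inside such a chart and inside a cell of $\Y$. Cut each ball by the coordinate grid with side $\epsilon^j$ in block $j$. Cut the rest of $\X$ by $\Y$. This partition has mesh at most $\eta+O(\epsilon)$.

\emph{Correcting the noise.} With probability more than $1-2\eta$, the pair $(x,w)$ lies in $\Z^\circ$ and both $x$ and $f(x,w)$ are interior to balls. Inside this open set, choose finitely many disjoint closed boxes $S_l\times W_l$ whose union $G$ has probability more than $1-3\eta$. Take them small enough that all coordinate fields have lifts on a neighborhood of each box. For a field in block $j$, choose the lift that $\mathrm{d}f$ maps into $D_{j-1}$. All these choices are independent of $\epsilon$.

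Let $(x,w)\in S_l\times W_l$ and $\tilde x\in r(x)$. Move from $x$ to $\tilde x$ one coordinate at a time, following the flows of the lifts. A coordinate in block $j$ takes time at most $\epsilon^j$. We arrive at a point $(\tilde x,\Theta(w))$, where $\Theta$ is injective on $W_l$ and is $O(\epsilon)$-close to the identity in $C^1$.

A flow in block $j$ changes only the blocks $1,\dots,j-1$ of $f$. Hence $f(\tilde x,\Theta(w))$ and $f(x,w)$ differ by at most $C\epsilon^{i+1}$ in block $i$. Let $B_\epsilon$ be the set of points in the balls that have, for some $i$, a coordinate of block $i$ within $C\epsilon^{i+1}$ of a grid value. It has Lebesgue measure $O(\epsilon)$, so $\mu(B_\epsilon)\to0$. For small $\epsilon$, the two next states lie in the same cell whenever $f(x,w)\notin B_\epsilon$.

\emph{The slack.} For fixed $x$, the boxes $W_l$ with $x\in S_l$ are disjoint, and so are their images under the maps $\Theta$ when $\epsilon$ is small. The noise density is continuous and positive. A change of variables therefore gives, uniformly in $x$, $\tilde x\in r(x)$ and $r'$,
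\[
\tau(r'|\tilde x)\ge(1-o(1))\,\Prob_w\bigl((x,w)\in G,\ f(x,w)\in r'\setminus B_\epsilon\bigr).
\]
Take the infimum over $\tilde x$, sum over $r'$, and average over $x$. This gives $\sigma(\R,0)\le3\eta+o(1)$. Now let $\eta\to0$, with $\epsilon$ small enough for each $\eta$.
\end{proof}

\subsection{Necessity}

Throughout this subsection, the system has no predictable function, and $(x,x')$ denotes a stationary transition. The first lemma is a qualitative form of the smoothing of Radon transforms under a bracket condition. Its proof follows the method of iterating $T^*T$ used in~\cite{Christ}.

\begin{lem}[Compactness]\label{lem:compact}
If $g_i\to g$ weak-$*$ in $L^\infty(\mu)$, then $Tg_i\to Tg$ in $L^2(\mu)$. Moreover,
\[
c_0:=\inf\bigl\{\Prob(x\in A,\ x'\in B):A\cup B=\X,\ \mu(A)\ge\tfrac12,\ \mu(B)\ge\tfrac12\bigr\}>0 .
\]
\end{lem}

\begin{proof}
\emph{Brackets.} On $\X\times\W$, let $\phi_j$ be the projection onto $\X$ for odd $j$, and let $\phi_j:=f$ for even $j$. By Cramer's rule, $\ker\mathrm{d}\phi_1$ and $\ker\mathrm{d}\phi_2$ are generically spanned by analytic vector fields. These fields and their iterated brackets span an involutive distribution of constant rank on a generic set $\Z$, on which we may take $f$ to be a submersion.

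If this rank were less than $n+d$, the Frobenius theorem would give a local function with nonzero differential that is constant on the fibers of both maps. It would have the form $\varphi\circ f$ and would not depend on $w$. This is excluded, so the rank is $n+d$.

\emph{Alternating resampling.} Let $z_0$ have the law of $(x_0,w_0)$. Draw $z_j$ from the same law, conditioned on $\phi_j(z_j)=\phi_j(z_{j-1})$. Then $f(z_0),f(z_2),\dots$ is a stationary Markov chain with operator $T^*T$.

Put $k:=2n+2$. The paths $(z_0,\dots,z_k)\in\Z^{k+1}$ satisfying these equations form an analytic manifold. By the coarea formula, the path law is absolutely continuous on it. Near almost every path, all maps $(z_0,z_j)$ have constant rank. With $z_0$ fixed, $z_j$ then sweeps out a submanifold $\Sigma_j$. Its tangent spaces $L_j$ satisfy
\[
L_0=\{0\},\qquad L_{j+1}=(\mathrm{d}\phi_{j+1})^{-1}\bigl(\mathrm{d}\phi_{j+1}L_j\bigr).
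\]
Both maps have fibers of dimension $d$. Thus $\dim L_{j+1}\ge\dim L_j$, with equality only if $\ker\mathrm{d}\phi_{j+1}\subset L_j$. For $j\ge1$ we also have $\ker\mathrm{d}\phi_j\subset L_j$. Equality therefore makes $\Sigma_j$ tangent to both kernels, hence to all brackets, so that $\dim L_j=n+d$.

Since $\dim L_1=d$, it follows that $(z_0,z_k)$ is almost everywhere a submersion. Its law is then absolutely continuous, so $(T^*T)^{n+1}$ has a kernel in $L^1(\mu\otimes\mu)$.

\emph{Convergence.} We may assume that $g=0$ and $|g_i|\le1$. Then $g_i\otimes g_i\to0$ weak-$*$. By the spectral theorem and H\"older's inequality,
\[
\|Tg_i\|_2^{2(n+1)}\le\langle g_i,(T^*T)^{n+1}g_i\rangle\to0 .
\]

\emph{Positivity of $c_0$.} Suppose that $c_0=0$. Weak-$*$ limits of indicators then give $a,b:\X\to[0,1]$ with means at least $\frac12$, with $a+b\ge1$, and with $\langle a,Tb\rangle=0$. Let $E:=\{a>0\}$. We have $Tb=0$ on $E$ and $b=1$ outside $E$, so $T\one_E\ge\one_E$. Invariance gives equality, and ergodicity gives $\mu(E)=1$. Then $Tb=0$, which contradicts $\int b\,\mathrm{d}\mu\ge\frac12$.
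\end{proof}

The next lemma extends the classical approximation of quantization errors as independent noise~\cite{Bennett} to arbitrary cells. Its limits are Young measures~\cite{Ball}.

\begin{lem}[Decoupling]\label{lem:decouple}
Let $Z_i$ and $Z_i'$ take values in fixed compact metric spaces. Suppose that, given $(x,x')$, they are independent, with laws depending only on $x$ and only on $x'$, respectively. Then there are probability kernels $\lambda_x$ and $\lambda'_{x'}$ such that, along a subsequence,
\[
\E\,\Phi(x,x',Z_i,Z_i')\to\E\iint\Phi(x,x',z,z')\,\lambda_x(\mathrm{d}z)\,\lambda'_{x'}(\mathrm{d}z')
\]
for every bounded measurable $\Phi$ that is continuous in $(z,z')$.
\end{lem}

\begin{proof}
By weak-$*$ compactness and separability, there are a subsequence and a probability kernel $\lambda$ such that $\E[g(Z_i)|x]\to\int g\,\mathrm{d}\lambda_x$ weak-$*$ for all continuous $g$. Define $\lambda'$ likewise. For $\Phi=a(x)b(x')g(z)g'(z')$ with $a,b$ bounded, the expectation equals
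\[
\bigl\langle a\,\E[g(Z_i)|\,\cdot\,],\ T\bigl(b\,\E[g'(Z_i')|\,\cdot\,]\bigr)\bigr\rangle .
\]
The first factor converges weakly, and the second converges strongly by Lemma~\ref{lem:compact}. This proves the claim for such products. Their linear span is dense for the norm $\E\sup_{z,z'}|\Phi|$.
\end{proof}

Given a partition and $(x,x')$, draw $\tilde x$ from $\mu(\,\cdot\,|r(x))$ and, independently, $\tilde x'$ from $\mu(\,\cdot\,|r(x'))$. The next lemma says that a small width prevents the next cell from revealing which of $x$ and $\tilde x$ was the true state.

\begin{lem}[Small width implies exchangeability]\label{lem:exchange}
Let $c$ be bounded, analytic and nonconstant. Let $\R_i$ be refining, with $\wid_{H_i}(\R_i,0)\to0$ for some $H_i\ge2$. Then $\E\Psi_i(x,\tilde x,\tilde x')\to0$ for all uniformly bounded measurable $\Psi_i$ that are antisymmetric in their first two arguments.
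\end{lem}

\begin{proof}
Null cells are almost surely not visited, and we ignore them. Let $\bar c$ be the cellwise $\mu$-average of $c$. Let $\gamma(r)$ be the maximum minus the minimum of $\sum_{r'}p(r')\bar c(r')$ over feasible rows $p$ at $r$. Consider chains with costs $\bar c$ that use the rows $P$, except in the transition from stage $H_i-2$. Since $P$ preserves the cell probabilities, they show that
\[
\E\gamma(r(x))\le\wid_{H_i}(\R_i,0).
\]

Fix $x\in r$ and put $b(r'):=\tau(r'|x)-P(r,r')$. Let $\zeta$ be a median of $\bar c$ under the weights $|b|$. There is $e:\R_i\to[-1,1]$ that equals $\operatorname{sign}(\bar c-\zeta)$ where $\bar c\ne\zeta$ and satisfies $\sum e|b|=0$. The two rows $P(r,\cdot)+\frac12(b\pm e|b|)$ sum to one. Their entries lie between $P(r,r')$ and $\tau(r'|x)$, so both rows are feasible. Hence $\gamma(r)\ge\sum|b|\,|\bar c-\zeta|$.

Since $b_+\le\tau(\,\cdot\,|x)$, for every $\eta>0$ we obtain
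\begin{align*}
\sum_{r'}b_+(r')&\le\frac{\gamma(r)}\eta+\tau\bigl(|\bar c-\zeta|\le\eta\,\big|\,x\bigr)\\
&\le\frac{\gamma(r)+T|c-\bar c|(x)}{\eta}+\sup_{\zeta'\in\mathbb{R}}\tau\bigl(|c-\zeta'|\le2\eta\,\big|\,x\bigr).
\end{align*}
The mean of the first term tends to zero as $i\to\infty$.

Because $c$ is not predictable, $\partial_w(c\circ f)$ is not identically zero. So for almost every $x$, the law of $c(f(x,w))$ has no atoms. The mean of the second term thus tends to zero as $\eta\to0$, and it does not depend on $i$. Therefore $\E\sum b_+\to0$.

This quantity is the total variation distance between the law of $(x,\tilde x,\tilde x')$ and the law obtained by drawing the next cell from $P(r(x),\cdot)$. The latter law is symmetric in $x$ and $\tilde x$, and $\Psi_i$ has mean zero under it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refinement}(ii)]
Suppose the claim fails. Then some sequence $\R_i$ satisfies the hypotheses of Lemma~\ref{lem:exchange}. We construct antisymmetric statistics that contradict its conclusion.

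\emph{Step 1. Equations between consecutive states.} Let $n_*:=n-\dim D_n\ge1$. Cover almost all of $\X^\circ$ by countably many disjoint open Frobenius charts. This gives a Borel map $\chi:\X\to\mathbb{R}^{n_*}$ that is, on each chart, a submersion with $\ker\mathrm{d}\chi=D_n$.

Near almost every $(x,w)$, consider the map $(x,w)\mapsto(\chi(x),\chi(f(x,w)))$. By Lemma~\ref{lem:flag}(c) and $D_n=D_{n+1}$, it has the constant rank $n_*+\operatorname{rank}(\mathrm{d}\chi\,\partial_wf)$. Its local image is therefore a submanifold, defined by finitely many smooth equations with independent differentials. Extend their left sides to compactly supported smooth functions on $\mathbb{R}^{n_*}\times\mathbb{R}^{n_*}$. Countably many neighborhoods suffice, so we obtain a list $F_1,F_2,\dots$ of scalar functions. Unless arguments are shown, $F_l$ and its partial gradients $\partial_1F_l$, $\partial_2F_l$ are evaluated at $(\chi(x),\chi(x'))$.

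We claim that for almost every $x$ and every unit vector $u\in\mathbb{R}^{n_*}$,
\begin{equation}\label{eq:visible}
\tau\bigl(\{x':F_l=0\text{ and }\partial_1F_l\cdot u\ne0\text{ for some }l\}\,\big|\,x\bigr)=1 .
\end{equation}
Write $u=\mathrm{d}\chi\,v$, so that $v\notin D_n(x)=D_{n+1}(x)$. Suppose that $\partial_1F\cdot u=0$ for all the equations $F$ of a neighborhood of $(x,w)$. Then $(u,0)$ is tangent to the local image. So some $v'\in v+D_n(x)$ satisfies~\eqref{eq:flag} with $j=n$. By Lemma~\ref{lem:flag}(c), so does $v$. By Lemma~\ref{lem:flag}(b), this happens only for a null set of $w$. This proves~\eqref{eq:visible}.

\emph{Step 2. Constants.} Define
\[
g_L(x):=\sup_{|u|=1}\tau\bigl(\{x':\text{no }l\le L\text{ has }F_l=0\text{ and }|\partial_1F_l\cdot u|>1/L\}\,\big|\,x\bigr).
\]
This function is universally measurable. The probability is upper semicontinuous in $u$ by Fatou's lemma, and it decreases to zero with $L$ by~\eqref{eq:visible}. Dini's theorem gives $g_L\to0$ almost everywhere.

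Fix $L$ with $\E g_L<c_0$. Let $M>0$ be a Lipschitz constant of $F_1,\dots,F_L$. Fix $\eta\in(0,1)$ such that
\[
\kappa:=\frac{1-\eta}{2L}-2M\eta>0 .
\]
None of these constants depends on the partition.

\emph{Step 3. Selecting a scale.} For the partition $\R_i$, put
\[
\delta:=\chi(\tilde x)-\chi(x),\qquad\delta':=\chi(\tilde x')-\chi(x').
\]
Both are almost surely nonzero, because $\chi$ has null level sets. Both tend to zero in probability, because $\chi$ is continuous almost everywhere.

For each cell $r$, choose a quantile $t_r>0$ with
\[
\Prob(|\delta|>t_r\,|\,x\in r)\le\eta\le\Prob(|\delta|\ge t_r\,|\,x\in r).
\]
Let $t>0$ be a median of $t_{r(x)}$. Define
\begin{align*}
I&:=\one\{t_{r(x)}\ge t\},& J&:=\one\{|\delta|\ge t\},& u&:=\delta/|\delta|,&\rho&:=\min\{1,t/|\delta|\},\\
I'&:=\one\{t_{r(x')}\le t\},& J'&:=\one\{|\delta'|\le t\},& u'&:=J'\delta'/t .
\end{align*}
Apply Lemma~\ref{lem:decouple} to $Z_i:=(I,J,u,\rho)$ and $Z_i':=(I',J',u')$, and pass to the subsequence. Put $\beta(x'):=\lambda'_{x'}(I'=1)$. The limit has three properties.
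\begin{enumerate}
\item[(P1)] For almost every $x$, $\lambda_x$ is invariant under $u\mapsto-u$.
\item[(P2)] Almost everywhere, $\lambda_x(J=1)\ge\eta\lambda_x(I=1)$ and $\lambda'_{x'}(I'=1,J'=0)\le\eta\beta(x')$.
\item[(P3)] $\E[\lambda_x(I=1)\,T\beta(x)]\ge c_0$.
\end{enumerate}
To prove (P1) and (P2), test against a bounded nonnegative Lipschitz function of the state. Since the mesh vanishes, we may replace that function by its cellwise average. Given the cell, $x$ and $\tilde x$ are exchangeable, and exchanging them changes only the sign of $u$. This gives (P1). The inequalities in (P2) hold conditionally on each cell, by the choice of $t_r$. Finally, $\Prob(I=I'=1)\ge c_0$ because $t$ is a median, and (P3) is the limit of this inequality.

\emph{Step 4. The statistic.} Fix $F=F_l$ with $l\le L$, and set
\[
A:=\frac{F(\chi(\tilde x),\chi(\tilde x'))-F(\chi(x),\chi(\tilde x'))}{|\delta|},\qquad
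B:=\frac{F(\chi(x),\chi(\tilde x'))}{|\delta|}.
\]
Let $h(z):=\operatorname{sign}(z)(|z|-1/L)_+$. Let $\vartheta$ be continuous and compactly supported, with $|\vartheta|\le2M$ and $\vartheta(z)=z$ for $|z|\le2M$. Define
\[
\Psi_i:=J\,I'\,h(A)\,\vartheta(B+A/2).
\]
This is a function of $(x,\tilde x,\tilde x')$, because $r(x')=r(\tilde x')$. It is uniformly bounded, because $|A|\le M$. Exchanging $x$ and $\tilde x$ reverses the sign of $A$ and preserves $J$ and $B+A/2$. So $\Psi_i$ is antisymmetric, and $\E\Psi_i\to0$ by Lemma~\ref{lem:exchange}.

We now bound the same expectation from below. Let $G$ be the event $F(\chi(x),\chi(x'))=0$, which does not depend on $i$. Put $A_0:=\partial_1F\cdot u$ and $B_0:=\rho\,\partial_2F\cdot u'$. Taylor's theorem gives $A=A_0+O(|\delta|+|\delta'|)$. Since $\Psi_i=0$ when $J=0$, there are three cases.
\begin{itemize}
\item Outside $G$, we have $|B|\to\infty$ in probability, so $\Psi_i\to0$.
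\item On $G\cap\{J=J'=1\}$, we have $|\delta'|\le|\delta|$. Thus $|B|\le M$ and $B=B_0+O(|\delta'|)$, and $\vartheta$ acts as the identity.
\item On $G\cap\{J'=0\}$, we use $\Psi_i\ge-2MJI'|h(A)|$.
\end{itemize}
Lemma~\ref{lem:decouple} now yields
\[
0\ge\E\Bigl[\one_G\iint JI'\bigl\{J'h(A_0)(B_0+A_0/2)-2M(1-J')|h(A_0)|\bigr\}\,\mathrm{d}\lambda_x\,\mathrm{d}\lambda'_{x'}\Bigr].
\]
The term $h(A_0)B_0$ integrates to zero by (P1). Also $h(A_0)A_0\ge|h(A_0)|/L$. With (P2), we obtain
\[
0\ge\kappa\,\E\Bigl[\one_G\,\beta(x')\int J\,|h(A_0)|\,\mathrm{d}\lambda_x\Bigr].
\]

\emph{Step 5. Conclusion.} The last integrand is nonnegative, so it vanishes. This holds for each $l\le L$, and therefore
\[
\E\Bigl[\beta(x')\int J\,\one\{F_l=0\text{ and }|\partial_1F_l\cdot u|>1/L\text{ for some }l\le L\}\,\mathrm{d}\lambda_x\Bigr]=0 .
\]
Integrate first over $x'$, with $x$ and $u$ fixed. By the definition of $g_L$, and then by (P2) and (P3), the left side is at least
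\[
\E\bigl[\lambda_x(J=1)(T\beta-g_L)_+\bigr]\ge\eta\,\E\bigl[\lambda_x(I=1)(T\beta-g_L)\bigr]\ge\eta\,(c_0-\E g_L)>0 .
\]
This contradiction proves (ii). The final assertion of the theorem follows from (i), (ii) and Lemma~\ref{lem:slack}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Suppose that the width tends to zero along a subsequence. Let $\chi$ identify $\mathbb{T}^n$ with $[0,2\pi)^n$. Near almost every point, $(x,w)\mapsto(\chi(x),\chi(f(x,w)))$ has constant rank less than $2n$. So some smooth compactly supported $F$ vanishes on a local image and has $\mathrm{d}F\neq0$ there. Since $f$ is a submersion, $\partial_1F\ne0$ there.

Let $\epsilon$ be the side of the cells. Define $\delta,\delta',G,A,B$ as above, with $\epsilon$ in place of the denominator $|\delta|$. On $G$, the variable $B+A/2$ is bounded. Choose a continuous compactly supported $\vartheta$ that is the identity on its range. Then $\Psi:=A\,\vartheta(B+A/2)$ is bounded and antisymmetric.

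Apply Lemma~\ref{lem:decouple} to $\delta/\epsilon$ and $\delta'/\epsilon$. The cell averages of the density of $\mu$ converge to it in $L^1$. Hence $\lambda_x$ is the law of the difference of two independent uniform points of the unit cube, which has mean zero and covariance $\frac16I$. As before, $\Psi\to0$ outside $G$. It follows that $\E\Psi\to\frac1{12}\E[\one_G|\partial_1F|^2]>0$, contradicting Lemma~\ref{lem:exchange}.
\end{proof}

\subsection{Memory}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
\emph{Distinct states.} For $k\ge1$ we have $\Prob(x_k=x_0)=0$. Otherwise, analyticity gives $T^k=I$. Then $\sum_{j<k}T^j\one_A$ is invariant, and so equals the constant $k\mu(A)$. But it is at least $1$ on $A$, which is impossible when $0<\mu(A)<1/k$.

\emph{The partition.} Fix $\eta>0$. Choose finitely many disjoint cubes of diameter at most $\eta$, each inside a cell of $\Y$, such that $x_0,\dots,x_{\ell+1}$ lie in distinct cubes with probability at least $1-\eta$. Cut the rest of $\X$ by $\Y$. We will order the cubes as $Q_1,\dots,Q_K$, and call $k$ the \emph{rank} of the points of $Q_k$. We then subdivide the cubes into equal subcubes, in this order. The resulting partition has mesh at most $2\eta$.

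Under a uniformly random ordering, the ranks of points in distinct cubes are in uniformly random relative order. Suppose we declare a fraction $b$ of the relative orders \emph{bad}. By averaging, some fixed ordering makes the states lie in distinct cubes with a bad order with probability at most $b$. We use such an ordering. Below, $r_j:=r(x_j)$ and $m:=(r_0,\dots,r_\ell)$.

\emph{Part (i).} Call an order bad if $x_{\ell+1}$ has the highest rank, so that $b=1/(\ell+2)$. Since $\underline P\le P$,
\[
\sigma(\R,\ell)=\E\Bigl[1-\frac{\underline P(m,r_{\ell+1})}{P(m,r_{\ell+1})}\Bigr].
\]
Let $E_{jk}$ be the event that $x_j\in Q_k$ and that $x_{j+1},\dots,x_{\ell+1}$ lie in $Q_1\cup\dots\cup Q_{k-1}$. Outside an event of probability $b+\eta$, some $E_{jk}$ with $j\le\ell$ occurs. By the suffix inclusion, the fraction in the last display is at least $\inf_\xi R(\xi)/\sup_\xi R(\xi)$, where $\xi$ ranges over the admissible points of $r_j$ and
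\[
R(\xi):=p_\xi(r_{j+1}\cdots r_{\ell+1})\big/p_\xi(r_{j+1}\cdots r_\ell).
\]

On $E_{jk}$, the cells in these words belong to a finite family that is fixed before $Q_k$ is subdivided. From almost every starting point, the trajectory almost surely avoids their boundaries. By bounded convergence, the numerator and denominator of $R$ are therefore almost surely continuous at $\xi=x_j$. They are also almost surely positive there. So $\inf R/\sup R\to1$ almost surely on $E_{jk}$ as $Q_k$ is subdivided more finely.

Choose the subdivision of $Q_k$ so that the events $E_{jk}$, $0\le j\le\ell$, contribute at most $\eta/K$ in total. This bound does not depend on later subdivisions. Hence $\sigma(\R,\ell)\le b+2\eta$, and we let $\eta\to0$.

\emph{Part (ii): bad orders.} Call an order bad if no $j\le\ell-q+1$ has a higher rank than all of the next $q-1$ positions. In a bad order, starting from position $0$, we can make $N$ forward jumps of length at most $q-1$, each to a higher rank. There are $(q-1)^N$ sequences of jumps, and each is increasing with probability $1/(N+1)!$. Thus $b\le(q-1)^N/(N+1)!$.

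\emph{Part (ii): envelopes.} Let $\mathcal{C}_k$ consist of the cells in $Q_1,\dots,Q_{k-1}$ and the complement of their union. For a word $v\in\mathcal{C}_k^{q-1}$, put
\[
K_v(\xi,\cdot):=\Prob\bigl((x_1,\dots,x_{q-1})\text{ follows }v,\ x_q\in\cdot\ \big|\ x_0=\xi\bigr).
\]
For $U\subset\X$, let $\Delta(U)$ be the infimum of $\sum_v(\overline K_v-\underline K_v)(\X)$ over nonnegative measures satisfying $\underline K_v\le K_v(\xi,\cdot)\le\overline K_v$ for all $\xi\in U$. We claim that $\Delta(U)\to0$ as $U$ shrinks to $x$, for almost every $x$.

From almost every $x$, the trajectory almost surely avoids the boundaries of the cells. Moreover, $x_q$ has a density, so by Sard's theorem its derivative with respect to $(w_0,\dots,w_{q-1})$ almost surely has rank $n$. Given $\epsilon>0$, choose finitely many disjoint small closed boxes of noise sequences, of total probability at least $1-\epsilon$, on which both properties hold.

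For $\xi$ near $x$, the implicit function theorem gives on each box a correction of the noise under which the trajectory from $\xi$ has the same endpoint $x_q$ as the trajectory from $x$. The correction tends to the identity in $C^1$ as $\xi\to x$, so it also preserves the word. By a change of variables, for all $\xi$ in a small neighborhood $U$ of $x$,
\[
K_v(\xi,\cdot)\ge\underline K_v:=(1-\epsilon)\,\Prob(\text{noise in a box, word }v,\ x_q\in\cdot\ |\ x_0=x).
\]
Shrink $U$ so that $\bar t:=\sup_{\xi\in U}t_q(\,\cdot\,|\xi)$ has integral at most $1+\epsilon$. The measure $\Lambda:=\bar t\,\mathrm{d}x'-\sum_v\underline K_v$ is nonnegative and has mass at most $3\epsilon$. Since $\sum_vK_v(\xi,\cdot)\le\bar t\,\mathrm{d}x'$, we have $K_v(\xi,\cdot)\le\underline K_v+\Lambda$. Thus $\Delta(U)\le3\epsilon|\mathcal{C}_k|^{q-1}$, which proves the claim.

\emph{Part (ii): the slack.} Fix $j\le\ell-q+1$ and a cell $r\subset Q_k$. Consider the memory states whose suffix from position $j$ is $r\,v\,v'$, where $v$ consists of $q-1$ cells of lower rank and $v'$ is the remaining, possibly empty, word. Integrating envelopes for $U=r$ along the cells $v'r'$ gives
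\[
\underline p(vv'r')\le p_\xi(vv'r')\le\overline p(vv'r')\qquad(\xi\in r).
\]
Let $\underline p(vv')$ and $\overline p(vv')$ be the sums over $r'$. The suffix has probability at most $\mu(r)\overline p(vv')$. For states of positive probability, the suffix inclusion gives $s(m)\le1-\underline p(vv')/\overline p(vv')$. These states therefore contribute to $\sigma$ at most
\[
\mu(r)\sum_{v,v'}\bigl(\overline p(vv')-\underline p(vv')\bigr)\le\mu(r)\sum_v(\overline K_v-\underline K_v)(\X).
\]
So their contribution is at most $\mu(r)\min\{1,\Delta(r)\}$, whatever the later subdivisions are.

By the claim and bounded convergence, we can subdivide $Q_k$ so that the sum over $j$ and $r\subset Q_k$ is at most $\eta/K$. Again $\sigma(\R,\ell)\le b+2\eta$, and we let $\eta\to0$.
\end{proof}

\subsection{The unicycle}

\begin{proof}[Proof of Proposition~\ref{prop:unicycle}]
\emph{Ergodicity.} Each map $f(\cdot,w)$ preserves volume, so the uniform law is invariant. If $Tg=g$, then $\E|g(x')-g(x)|^2=0$. By continuity in $L^2$, we get $g\circ f(\cdot,w)=g$ for all $w=(\nu,\omega)$. Taking $\nu=0$ shows that $g$ does not depend on $\theta$. Taking $\omega=0$ then shows that it is constant.

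\emph{Predictable functions.} Write $e^\perp(\theta):=(-\sin\theta,\cos\theta)$. The range of $\partial_wf$ is the plane with normal
\[
\mathbf{n}:=\bigl(e^\perp(\theta+a\omega),\,-a\nu\bigr)=\bigl(e^\perp(\theta'+(a-1)\omega),\,-a\nu\bigr).
\]
The gradient of a predictable function at $x'=(p',\theta')$ would be parallel to $\mathbf{n}$. Since $(x,w)\mapsto(x',w)$ is a diffeomorphism, this would hold for an open set of $(\nu,\omega)$ with $x'$ fixed. But the direction of $\mathbf{n}$ varies with $\omega$ if $a\ne1$, and with $\nu$ if $a\ne0$.

\emph{Causal controllability.} For $v=(v_p,v_\theta)$,
\[\mathbf{n}\cdot\partial_xf\,v=e^\perp(\theta+a\omega)\cdot v_p+(1-a)\nu\,v_\theta .
\]
If $0<a<1$, this vanishes identically in $(\nu,\omega)$ only for $v=0$, so every $D_j$ is zero. If $a=0$, then $D_1$ is spanned by $(e(\theta),0)$, and $\mathbf{n}\cdot(e(\theta'),0)=\sin\omega$. If $a=1$, then $D_1$ is spanned by $(0,1)$, and $\mathbf{n}\cdot(0,1)=-\nu$. In both cases $D_1(x')+\ran\partial_wf=\mathbb{R}^3$ almost everywhere, so $D_2=\mathbb{R}^3$.

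\emph{Smoothing.} For $k\in\mathbb{Z}^2$ we have $T(\mathrm{e}^{\mathrm{i}k\cdot p}g(\theta))=\mathrm{e}^{\mathrm{i}k\cdot p}\,T_kg(\theta)$, where
\[
T_kg(\theta):=\E\bigl[\mathrm{e}^{\mathrm{i}\nu k\cdot e(\theta+a\omega)}g(\theta+\omega)\bigr].
\]
Two integrations by parts in $\omega$ give $\|T_k\mathrm{e}^{\mathrm{i}l\theta}\|_\infty\le C(1+|k|)^2/(1+l^2)$. Integrating over the second step length gives
\[
|T_k^2g(\theta)|\le\|g\|_\infty\,\E\exp\Bigl(-\tfrac12\operatorname{Var}(\nu)\bigl(k\cdot e(\theta+\omega_0+a\omega_1)\bigr)^2\Bigr)\le\frac{C\|g\|_\infty}{1+|k|},
\]
because $\omega_0+a\omega_1$ has a bounded density on $\mathbb{T}$. The Fourier coefficients of the law of $x_{11}$ given $x_0=x$ are therefore $O((1+|k|)^{-3}(1+l^2)^{-1})$, uniformly in $x$. They are continuous in $x$ and summable over $\mathbb{Z}^2\times\mathbb{Z}$. Hence $t_{11}$ exists and is jointly continuous on the compact space $\mathbb{T}^3\times\mathbb{T}^3$.
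\end{proof}

\end{document}
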